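# Optimal rank-based inference for an extremal index close to one

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extremal index $\theta$ of a stationary time series is often estimated from the ranks of $k$ disjoint block maxima, or from those of the corresponding sliding block maxima. The known estimators of this kind converge at rate $\sqrt k$, and sliding blocks improve only the constant. We show that neither feature is intrinsic when $\theta$ approaches one. For disjoint blocks, an explicit rank likelihood estimator is asymptotically normal with variance $1/(kL)$, where $L=-\log(1-\theta+k^{-1/2})$, and it is locally asymptotically minimax among all functions of these ranks. For sliding blocks, the optimal error has order $(1-\theta)^{1/4}k^{-1/2}$, down to $k^{-2/3}$. At $\theta=1$ the two rates are $\sqrt{k\log k}$ and $k^{2/3}$. We also find the detection boundary for extremal clustering from each sample.

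## 1 Introduction

Whether the large values of a time series come singly or in groups is one of the first questions in an extreme value analysis. The answer is summarized by the extremal index (Leadbetter, 1983; O'Brien, 1987). A stationary sequence $(X_s)$ with continuous c.d.f. $F$ has extremal index $\theta\in(0,1]$ if, for every $x>0$,
$$
\mathbb P\Big(\max_{1\le s\le b}F(X_s)\le 1-x/b\Big)\to e^{-\theta x},\qquad b\to\infty. \tag{1.1}
$$
Under standard conditions $1/\theta$ is the mean size of a cluster of extremes, so $\theta=1$ means that there is no clustering.

Estimators of $\theta$ have been built from blocks, runs and inter-exceedance times; see Hsing (1993), Weissman and Novak (1998), Ferro and Segers (2003), Robert (2009), Robert, Segers and Ferro (2009) and Cai (2019). One attractive class needs only a block length $b$. It replaces $F$ in (1.1) by the empirical c.d.f. of the $n=kb$ observations, and so uses only the ranks of the block maxima. Northrop (2015) and Berghaus and Bücher (2018) fit an exponential law to the rescaled ranks by pseudo maximum likelihood.

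Bücher and Jennessen (2020) discovered that other moment estimators do much better when $\theta$ is close to one. At $\theta=1$ they reduce the asymptotic variance of $\sqrt k(\hat\theta-\theta)$ from $0.5$ to $0.259$ for disjoint blocks, and from $0.273$ to $0.159$ for sliding blocks. They then ask for the smallest asymptotic variance that any estimator based on these rank samples can have.

We answer this question for $\theta=1$ and for sequences $\theta=1-\delta\to1$. The smallest variance is zero, because $\sqrt k$ is the wrong rate. The correct orders differ between the two samples:

| | disjoint blocks | sliding blocks |
|---|---|---|
| error at and around $\theta=1$ | $(k\log k)^{-1/2}$ | $k^{-2/3}$ |
| error for larger $\delta\to0$ | $\{k\log(1/\delta)\}^{-1/2}$ | $\delta^{1/4}k^{-1/2}$ |
| smallest detectable $\delta$ | $(k\log k)^{-1/2}$ | $k^{-1}$ |

Each entry is attained by an explicit procedure and matched by a lower bound for all procedures based on that sample. For disjoint blocks we also obtain the exact constant and the power envelope. The entry $k^{-1}$ assumes finite dependence range and $k=O(b)$.

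The reason is as follows. Take the observation of rank $kx$, with $x$ small. It can be missing from the block maxima, or appear among them only briefly, because it belongs to the cluster of a larger observation. This has probability about $\delta$. It can also be missing by accident. With disjoint blocks, one unrelated larger observation in its block suffices, which has probability about $x$. With sliding blocks one is needed on each side, which has probability about $x^2/2$. This suggests that the information about $\delta$ has order
$$
k\int_0^1\frac{dx}{\delta+x}\asymp k\log\frac1\delta
\qquad\text{and}\qquad
k\int_0^1\frac{dx}{\delta+x^2/2}\asymp\frac{k}{\sqrt\delta},
$$
respectively.

Earlier comparisons of sliding and disjoint blocks find a gain of at most a constant factor (Robert, Segers and Ferro, 2009; Bücher and Segers, 2018; Drees and Neblung, 2021). Genest and Segers (2010) showed for copulas that estimated margins can reduce a variance. Here they improve the rate, since $k$ exponential observations determine $\theta$ only at rate $\sqrt k$. A logarithm of the same origin appears in Tawn's (1988) score tests of independence for parametric bivariate extreme value models. Drees (2011) combines blocks estimators over many thresholds, with the aim of reducing bias.

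Section 2 defines the estimators and Section 3 states the conditions. Section 4 contains the main results, Section 5 verifies the conditions in examples, and Section 6 concludes. The proofs are in Appendices A and B.

## 2 Definition of estimators

Let $(X_s)_{s\in\mathbb Z}$ be stationary with continuous c.d.f. $F$ and almost surely without ties. We observe $X_1,\dots,X_n$, where $n=kb$. The *level* of site $s$ is $V_s=b\{1-F(X_s)\}$, so large observations have small levels. For $1\le s\le n$, its *rank* is $\#\{1\le t\le n:X_t\ge X_s\}$.

### 2.1 Two rank samples

Let $I_i=\{(i-1)b+1,\dots,ib\}$. The sample $\mathcal R^{\rm db}$ lists, in time order, the ranks of the maxima over $I_1,\dots,I_k$. The sample $\mathcal R^{\rm sb}$ does the same for the sliding blocks $\{t,\dots,t+b-1\}$, $1\le t\le n-b+1$. The four samples of Bücher and Jennessen (2020) arise from these through the maps $R\mapsto bR/(n+1)$ and $R\mapsto-b\log\{1-R/(n+1)\}$. A procedure is *based on* a rank sample if it is any function of it, possibly randomized.

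### 2.2 A rank likelihood estimator for disjoint blocks

Let $1=T_1<\dots<T_k$ be the ordered entries of $\mathcal R^{\rm db}$, and put $G_j=T_{j+1}-T_j-1$. Go through the observations from the largest downwards. After $j$ block maxima have appeared, the next observation is a block maximum if it leads its cluster and falls into one of the $k-j$ remaining blocks. This has probability about $\theta(1-j/k)$.

As a working model, we therefore treat the $G_j$ as independent geometric variables, as in the coupon collector's problem. With $J=\lfloor k/2\rfloor$, the likelihood equation for $G_1,\dots,G_J$ is
$$
\Psi(t):=\frac1k\sum_{j\le J:\,G_j>0}G_j\,\frac{t(k-j)}{k-t(k-j)}=\frac Jk. \tag{2.1}
$$
If $j_1$ is the first index in the sum, then $\Psi$ increases from $0$ to $\infty$ on $(0,k/(k-j_1))$. Let $\hat\theta^{\rm db}$ be the root in this interval, and let $\hat\theta^{\rm db}=1$ if the sum is empty. The working model is not assumed in any theorem.

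### 2.3 A counting estimator for sliding blocks

Let $D_s^-$ and $D_s^+$ be the distances from $s$ to the nearest larger observation on the left and on the right. The number of sliding blocks in $\mathbb Z$ with maximum $X_s$ is the *span*
$$
S_s=\big(D_s^-\wedge b+D_s^+\wedge b-b\big)_+ .
$$
For a cluster maximum at level $x$, the variables $D_s^\pm/b$ are approximately independent and exponential with rate $v=\theta x$. For such variables and $0\le\epsilon<1$, the probability of $S_s>\epsilon b$ is
$$
\rho_\epsilon(v)=\{1+(1-\epsilon)v\}e^{-(1+\epsilon)v}.
$$
This function decreases in $v$. Unless one of the two exponential variables is below $\epsilon$ or both are below $1$, the event occurs. Hence
$$
0\le1-\rho_\epsilon(v)\le2\epsilon v+v^2. \tag{2.2}
$$

Put $\kappa_\epsilon(y)=\int_0^y\rho_\epsilon(v)\,dv$, $\ell=\lceil bk^{-1/3}\rceil$ and $\kappa=\kappa_{\ell/b}$. Let $Q(r)$ be the number of integers in $\{1,\dots,r\}$ that occur at most $\ell$ times in $\mathcal R^{\rm sb}$, including those that do not occur. We expect $r-Q(r)\approx k\kappa(\theta r/k)$, which leads to
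$$
\tilde\theta(r)=\frac kr\,\kappa^{-1}\Big(\frac{r-Q(r)}k\Big).
$$
This is well defined for $r\le k$ once $n$ is large.

The cutoff $r$ is chosen from the data. Let $r_0=\lceil k^{2/3}\rceil$, and let $\hat\jmath$ be the smallest integer $j\ge0$ with $4^j\ge Q(r_0)$. Set
$$
\hat r=\min(2^{\hat\jmath}r_0,k),\qquad \hat\theta^{\rm sb}=\tilde\theta(\hat r).
$$
For both estimators, the user chooses only $b$.

## 3 Mathematical preliminaries

The law of the series may depend on $n$, and we usually suppress this index. Write
$$
\delta=1-\theta,\qquad a=\delta+k^{-1/2},\qquad L=\log(1/a),\qquad z=(\delta+k^{-2/3})^{1/2}.
$$
Let $N_i(x)=\#\{s\in I_i:V_s\le x\}$ and $N^*=N_1+N_2+N_3$. Let $\beta(j)$ be the coefficient of absolute regularity between $(V_s\wedge1)_{s\le0}$ and $(V_s\wedge1)_{s\ge j}$. It involves only the upper tail of the series. For $m\ge1$ define
$$
\lambda_m(x)=b\,\mathbb P\big(V_0\le x<\min(V_1,\dots,V_m)\big).
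$$
The constants $K$ and $\tau$ below do not depend on $n$, and the inequalities are required for all large $n$.

**Condition 3.1** (Blocks and mixing). We have $k\to\infty$, $k=O(b^2)$, $\theta\to1$ and $k\beta(b)\to0$.

**Condition 3.2** (Disjoint blocks). For some $\tau\in(0,1]$ and all $x\in[1/n,1]$,

(i) $|\mathbb P(N_1(x)=0)-e^{-\theta x}|\le Kk^{-1/2}x(x+a)^\tau$;

(ii) $\mathbb E(N^*(x)-2)_+^2\le K(ax+x^3)$.

**Condition 3.3** (Sliding blocks). For all $x\in[1/n,1]$,

(i) $|b\,\mathbb P(V_0\le x,\,S_0>\ell)-\kappa(\theta x)|\le Kk^{-1/2}x(x+z)^{1/2}$;

(ii) $\mathbb E(N^*(x)-2)_+^2\le K(z^2x+x^3)$.

Parts (i) are bias conditions. Parts (ii) say that three nearby exceedances come either from a cluster of moderate size or from a coincidence. The next condition is simpler. Under Condition 3.1 it implies both, as Section 5 shows.

**Condition 3.4** (Finite range). For a fixed $m$, the series is $m$-dependent and $|\lambda_m(x)-\theta x|\le Kx^2/b$ for all $x\in(0,1]$.

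## 4 Asymptotic results

We begin with the two estimators.

**Theorem 4.1.** *Under Conditions 3.1 and 3.2,*
$$
\sqrt{kL}\,(\hat\theta^{\rm db}-\theta)\xrightarrow{d}\mathcal N(0,1).
$$
*In particular, $\sqrt{k\log k}\,(\hat\theta^{\rm db}-1)\xrightarrow{d}\mathcal N(0,2)$ if $\theta=1$.*

**Theorem 4.2.** *Under Conditions 3.1 and 3.3,*
$$
\hat\theta^{\rm sb}-\theta=O_{\mathbb P}\big(\delta^{1/4}k^{-1/2}+k^{-2/3}\big).
$$

Both statements hold along every sequence $\theta\to1$, so they are not due to shrinkage towards one. The limit in Theorem 4.1 does not involve the cluster distribution. Replacing $\delta$ by $(1-\hat\theta^{\rm db})_+$ changes $L$ by $o_{\mathbb P}(1)$, so confidence intervals need no separate variance estimate.

The next two theorems show that the estimators cannot be improved, even under Condition 3.4. In both, $k\to\infty$ and $k=O(b^2)$. We write $\Phi$ for the standard normal c.d.f.

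**Theorem 4.3.** *Let $0\le\delta_n\to0$ and $L=-\log(\delta_n+k^{-1/2})$. For every $h\ge0$ and large $n$ there is a stationary series with law $\mathbb P_{n,h}$ and extremal index $\theta_{n,h}=1-\delta_n-h/\sqrt{kL}$, satisfying Condition 3.4 with $m=4$, such that the following hold.*

*(a) For all estimators $\vartheta_n$ based on $\mathcal R^{\rm db}$ and all bounded, continuous, nondecreasing $\psi:[0,\infty)\to[0,\infty)$,*
$$
\sup_{I\subset[0,\infty)\text{ finite}}\ \liminf_{n\to\infty}\ \max_{h\in I}\ \mathbb E_{n,h}\,\psi\big(\sqrt{kL}\,|\vartheta_n-\theta_{n,h}|\big)\ \ge\ \int\psi(|y|)\,d\Phi(y).
$$

*(b) Every test based on $\mathcal R^{\rm db}$ with asymptotic level $\alpha$ under $\mathbb P_{n,0}$ has asymptotic power at most $\Phi(h-\Phi^{-1}(1-\alpha))$ under $\mathbb P_{n,h}$.*

The estimator $\hat\theta^{\rm db}$ attains (a). For $\delta_n=0$, part (b) is a power envelope for testing $\theta=1$. It is attained by rejecting when $\{(k\log k)/2\}^{1/2}(1-\hat\theta^{\rm db})>\Phi^{-1}(1-\alpha)$.

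**Theorem 4.4.** *Let $0<\delta_n\to0$. There are $c>0$ and, for large $n$, two stationary series with laws $\mathbb P_{n,0},\mathbb P_{n,1}$ and extremal indices $\theta_{n,i}\in[1-\delta_n,1-\delta_n/3]$, satisfying Condition 3.4 with $m=4$, such that all estimators $\vartheta_n$ based on $\mathcal R^{\rm sb}$ obey*
$$
\liminf_{n\to\infty}\ \max_{i=0,1}\ \mathbb P_{n,i}\Big(|\vartheta_n-\theta_{n,i}|\ge c\min\{\delta_n,\ \delta_n^{1/4}k^{-1/2}\}\Big)\ge\frac13 .
$$

Thus the rate in Theorem 4.2 is optimal over $\{1-\theta\le\delta_n\}$ whenever $\delta_n\ge k^{-2/3}$. On smaller neighbourhoods, no estimator has a better rate than the constant $1$. Clustering can nevertheless be detected there.

**Theorem 4.5.** *Let $k\to\infty$ and $k=O(b)$.*

*(a) Assume Condition 3.4. Let $B_n$ count the ranks up to $k/2$ that occur between $1$ and $m$ times in $\mathcal R^{\rm sb}$. If $\theta=1$, then $B_n=O_{\mathbb P}(1)$. If $k(1-\theta)\to\infty$, then $B_n\to\infty$ in probability.*

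*(b) If $k\delta_n\to0$, there are two series satisfying Condition 3.4 with $m=4$, with extremal indices $1$ and $1-\delta_n$, for which the total variation distance between the laws of $(X_1,\dots,X_n)$ tends to zero.*

**Remark 4.6.** Theorems 4.3 and 4.4 concern the rank samples. Runs and blocks estimators that use the raw series, with threshold at level $1$ and a declustering length $o(b)$, have asymptotic variance $\theta^3\operatorname{Var}(\xi)$ for fixed $\theta$, where $\xi$ is the cluster size (Drees and Neblung, 2021). For bounded clusters this is $O(\delta)$. Comparison with $\sqrt\delta$ and $1/\log(1/\delta)$ indicates how much each rank sample loses.

## 5 Example: series with short-range dependence

**Proposition 5.1.** *Assume Condition 3.1. Let $m=m_n$ satisfy $n^5\beta(m+1)=O(1)$, and suppose that $m$ is bounded or that $\theta=1$. Put*
$$
e(x)=m\,|\lambda_m(x)/x-\theta|+m^2x/b .
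$$
*If $e(x)=O\{k^{-1/2}(x+a)^\tau\}$ uniformly on $(0,1]$ for some $\tau\in(0,1]$, then Condition 3.2 holds. If $e(x)=O\{k^{-1/2}(x+z)^{1/2}\}$ uniformly on $(0,1]$, then Condition 3.3 holds.*

The proof is in Section B.2. Under Condition 3.4 we have $e(x)=O(x/b)=O(k^{-1/2}x)$, so both conclusions apply.

**Max-stable series.** If the series is max-stable and $m$-dependent, then $\mathbb P(V_1,\dots,V_j>x)=(1-x/b)^{c_j}$ with $c_j\in[1,j]$ and $\theta=c_{m+1}-c_m$. Hence
$$
\lambda_m(x)=b\{(1-x/b)^{c_m}-(1-x/b)^{c_{m+1}}\},
$$
and Condition 3.4 holds. This covers independent data and finite moving maxima without ties, with any continuous margins.

**Max-autoregressive series.** Let $X_s=\max_{j\ge0}(1-\delta)\delta^jZ_{s-j}$, with independent unit Fréchet variables $Z_s$ and $\delta=O(n^{-c})$ for some $c>0$. Truncating at lag $m$ changes the sample with probability at most $n\delta^{m+1}$ and changes $\theta$ by $O(\delta^{m+1})$. Taking $m>1/c$ shows that the conclusions of Theorems 4.1 and 4.2 hold.

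**Gaussian ARMA series.** Here $\theta=1$ and $\beta$ decays geometrically, so we may take $m\asymp\log n$. For some $c\in(0,1]$ we have $\mathbb P(V_0\le x,V_j\le x)=O\{(x/b)^{1+c}\}$ uniformly in $j\ge1$. Thus $e(x)=O(b^{-c}\log^2n)$, and both conditions hold if $k$ is at most a small enough power of $n$.

## 6 Conclusion

The gain that Bücher and Jennessen (2020) observed near $\theta=1$ can be made unbounded. The information in both rank samples, divided by $k$, diverges as $\theta\to1$. It does so logarithmically for disjoint blocks and polynomially for sliding blocks.

Some limits of these results should be noted. We have not treated fixed $\theta<1$. For sliding blocks we have found the optimal rates but not the constants. We report no simulations, and the gain for disjoint blocks is slow: the leading term $2/\log k$ falls below $0.259$ only when $k$ exceeds about $2300$.

## Appendix A: Proofs of Theorems 4.1–4.5

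The letters $c$ and $C$ denote positive constants that do not depend on $n$.

### A.1 Proof of Theorem 4.1

Put $H(x)=1-e^{-\theta x}$, $d(x)=x-H(x)$ and $w(x)=d'(x)=1-\theta e^{-\theta x}$. Define
$$
\hat H(x)=\frac1k\sum_{i=1}^k\mathbf 1\{N_i(x)\ge1\},\qquad \hat D(x)=\frac1k\sum_{i=1}^k(N_i(x)-1)_+ .
$$
So $k\hat D(x)$ counts the sites of level at most $x$ that are not block maxima. Let $\hat x$ be the level of the $(J+1)$th largest block maximum. Then
$$
\Psi(t)=\int_{(0,\hat x)}\Big\{\frac1{\hat w(x)}-1\Big\}\,d\hat D(x),\qquad \hat w(x)=1-t\{1-\hat H(x)\}.
$$
Fix $v\in\mathbb R$ and take $t=\theta+v/\sqrt{kL}$.

*Step 1: the relevant levels.* Since $\mathbb EN_1(x)=x$, we have $\mathbb E\hat D(x)=x-1+\mathbb P(N_1(x)=0)$. Also $d(x)\le\delta x+x^2/2$ and $(N-1)_+=\mathbf 1\{N\ge2\}+(N-2)_+$. Condition 3.2 therefore gives, on $[1/n,1]$,
$$
|\mathbb E\hat D(x)-d(x)|\le Ck^{-1/2}x(x+a)^\tau,\qquad \mathbb E\hat D(x)+\mathbb E(N_1(x)-1)_+^2\le Cx(x+a). \tag{A.1}
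$$

Fix $\eta\in(0,1)$ and let $x_0=\eta/(ka)$, so that $1/n\le x_0\le k^{-1/2}$ for large $n$. By (A.1), the event $\Omega_n=\{\hat D(x_0)=0\}$ has probability at least $1-C_0\eta$, where $C_0$ does not depend on $\eta$. All later constants may depend on $\eta$.

If $\delta\ge k^{-1/2}$, then $\delta\ge a/2$. Otherwise $x_0\ge\eta a/4$. As $w(x)\asymp\delta+x$, it follows that
$$
w(x)\asymp x+a\qquad\text{on }[x_0,1]. \tag{A.2}
$$

*Step 2: expansion of $\Psi$.* By Lemma B.1(a), the odd blocks may be treated as independent, and so may the even blocks. For the uniform empirical c.d.f. $\mathbb G_k$, the Chibisov–O'Reilly theorem gives $\sup_y|\mathbb G_k(y)-y|/y^{1/4}=O_{\mathbb P}(k^{-1/2})$; see Shorack and Wellner (1986). Since $\mathbb E\hat H(x)\le x$, this and Condition 3.2(i) yield
$$
\sup_{x_0\le x\le1}x^{-1/4}|\hat H(x)-H(x)|=O_{\mathbb P}(k^{-1/2}). \tag{A.3}
$$
In particular $\hat x=x_1+O_{\mathbb P}(k^{-1/2})$, where $x_1=\theta^{-1}\log2$.

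Next,
$$
w-\hat w=(t-\theta)e^{-\theta x}-t(\hat H-H).
$$
We have $t-\theta=o(a)$ and $k^{-1/2}x^{1/4}/(x+a)\le k^{-1/8}$. So $\hat w/w\to1$ in probability, uniformly on $[x_0,1]$. Consequently, uniformly on this interval,
$$
\frac1{\hat w}-1=f_1+\{1+o_{\mathbb P}(1)\}(t-\theta)f_2+O_{\mathbb P}(k^{-1/2})f_3,
$$
where
$$
f_1=\frac1w-1,\qquad f_2=\frac{e^{-\theta x}}{w^2},\qquad f_3=(x+a)^{-7/4}.
$$
The integrand is bounded near $x_1$ with probability tending to one, and $\mathbb E|\hat D(y)-\hat D(x)|\le|y-x|$. Since $\hat D$ is monotone, replacing $\hat x$ by $x_1$ changes $\Psi(t)$ by $O_{\mathbb P}(k^{-1/2})$.

For a positive decreasing function $f$ and a function $\Gamma$, write
$$
\Lambda_f\Gamma=f(x_1)\Gamma(x_1)+\int_{x_0}^{x_1}|f'(x)|\,\Gamma(x)\,dx .
$$
If $\Gamma$ is the distribution function of a measure on $(0,\infty)$, this equals $\int_{(0,x_1]}f(x\vee x_0)\,d\Gamma(x)$. On $\Omega_n$ we thus have
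$$
\Psi(t)=\Lambda_{f_1}\hat D+\{1+o_{\mathbb P}(1)\}(t-\theta)\Lambda_{f_2}\hat D+O_{\mathbb P}(k^{-1/2})(1+\Lambda_{f_3}\hat D). \tag{A.4}
$$
By (A.2),
$$
|f_1'|\le C(x+a)^{-2},\qquad |f_2'|+|(f_1^2)'|\le C(x+a)^{-3},\qquad |f_3'|\le C(x+a)^{-11/4}.
$$

*Step 3: the last two terms.* By (A.1), $\mathbb E\Lambda_{f_3}\hat D=O(1)$. By (A.1) and Minkowski's inequality,
$$
\|\Lambda_{f_2}(N_1-1)_+\|_2\le C/a\le C\sqrt k .
$$
Lemma B.1(b) and the first bound in (A.1) now give $\Lambda_{f_2}\hat D=\Lambda_{f_2}d+O_{\mathbb P}(1)$. Since $w'=\theta^2e^{-\theta x}$ and $d(x_0)\le x_0w(x_0)$,
$$
\Lambda_{f_2}d=\theta^{-2}\log\frac{w(x_1)}{w(x_0)}+O(1)\sim L .
$$

*Step 4: the main term.* As $f_1w=H'$ and $H(x_1)=1/2$, we have $\Lambda_{f_1}d=1/2+O(x_0)$. By (A.1) it follows that $\mathbb E\Lambda_{f_1}\hat D=1/2+O(k^{-1/2})$.

Let $\zeta=\Lambda_{f_1}(N^*-2)_+$. Condition 3.2(ii) gives
$$
\|\zeta\|_2\le C+C\int_0^1\frac{(ax+x^3)^{1/2}}{(x+a)^2}\,dx=O(1).
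$$
Put $\xi_i=\Lambda_{f_1}\mathbf 1\{N_i\ge2\}$. Since $0\le\Lambda_{f_1}(N_1-1)_+-\xi_1\le\zeta$, Lemma B.1(b) yields
$$
\Lambda_{f_1}\hat D=\frac12+\frac1k\sum_{i=1}^k(\xi_i-\mathbb E\xi_i)+O_{\mathbb P}(k^{-1/2}). \tag{A.5}
$$

We have $0\le\xi_i\le f_1(x_0)\le C\sqrt k$ and $\mathbb E\xi_1=O(1)$. The function $\mathbf 1\{N_1\ge2\}$ is the distribution function of a unit mass, so $\xi_1^2=\Lambda_{f_1^2}\mathbf 1\{N_1\ge2\}$. Moreover,
$$
\mathbb P(N_1(x)\ge2)=\mathbb E\hat D(x)-\mathbb E(N_1(x)-2)_+=d(x)+O(ax+x^3).
$$
Hence
$$
\mathbb E\xi_1^2=\int_{x_0}^{x_1}\frac{(1-w)^2}{w}\,dx+O(1)\sim L .
$$
Further, $\min(\xi_1,\xi_2)\le\zeta$, so $\mathbb E\xi_1\xi_2\le\mathbb E(\xi_1+\xi_2)\zeta=O(\sqrt L)$. Covariances at larger lags are $O(k\beta(b))=o(1)$.

Split the blocks into groups of $g=\lceil L^{1/4}\rceil$, separated by single blocks. By Lemma B.1(a), the groups may be treated as independent, and so may the separating blocks. The separating blocks and an incomplete last group contribute $O_{\mathbb P}(\sqrt{kL/g}+g\sqrt k)=o_{\mathbb P}(\sqrt{kL})$ to the centred sum. Each complete group sum has variance $gL\{1+o(1)\}$ and is bounded by $Cg\sqrt k=o(\sqrt{kL})$. By Lindeberg's theorem,
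$$
Z_n=(kL)^{-1/2}\sum_{i=1}^k(\xi_i-\mathbb E\xi_i)\xrightarrow{d}\mathcal N(0,1).
$$

*Step 5: inversion.* By (A.4), Step 3 and (A.5), on $\Omega_n$,
$$
\sqrt{k/L}\,\{\Psi(t)-J/k\}=Z_n+v+o_{\mathbb P}(1).
$$
On $\Omega_n$, apart from an event of vanishing probability, the sum in (2.1) is nonempty and all its denominators are positive at $t$. Then $\hat\theta^{\rm db}\le t$ if and only if $\Psi(t)\ge J/k$. Therefore
$$
\limsup_{n\to\infty}\big|\mathbb P\big(\sqrt{kL}(\hat\theta^{\rm db}-\theta)\le v\big)-\Phi(v)\big|\le C_0\eta .
$$
Let $\eta\to0$. ∎

### A.2 Proof of Theorem 4.2

Let $M_i(x)=\#\{s\in I_i:V_s\le x,\ S_s\le\ell\}$. Let $\hat M$ and $\hat N$ be the averages of $M_i$ and $N_i$ over $1\le i\le k$, and put $\mu(x)=x-\kappa(\theta x)$. For large $n$ we have $\ell/b\le2k^{-1/3}$, so (2.2) gives
$$
\delta\le\mu'(x)\le\delta+4k^{-1/3}x+x^2. \tag{A.6}
$$

Let $1/n\le x=O(z)$. Since $kz^3\ge1$, Condition 3.3(i) shows that
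$$
|\mathbb EM_2(x)-\mu(x)|\le Cx\sqrt{z/k}\le C\min\{z^2x,\ z\sqrt{x/k}\}.
$$
In particular $\mathbb EM_2(x)\le Cz^2x$. If the largest observation of $I_1\cup I_2\cup I_3$ lies in $I_2$, then its span is $b$. So it is never counted in $M_2$, and $M_2\le(N^*-1)_+$. Consequently $M_2^2\le2M_2+2(N^*-2)_+^2$, and $\mathbb EM_2(x)^2\le Cz^2x$. Similarly $\mathbb EN_1(x)^2\le Cx$. Lemma B.1(b) gives
$$
\hat M(x)=\mu(x)+O_{\mathbb P}\big(z\sqrt{x/k}\big),\qquad \hat N(x)=x+O_{\mathbb P}\big(\sqrt{x/k}\big). \tag{A.7}
$$

Now let $r\ge r_0$ be deterministic with $y=r/k=O(z)$. Put $x_\pm=y\pm A\sqrt{y/k}$. If $A$ is a large constant, then with probability close to one $\hat N(x_-)\le y\le\hat N(x_+)$. Moreover, with probability at least $1-2x_+$, no site of $I_1\cup I_k$ has level below $x_+$. For every other site, the span is the multiplicity of its rank in $\mathcal R^{\rm sb}$. On these events,
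$$
\hat M(x_-)\le Q(r)/k\le\hat M(x_+).
$$
By (A.6) and (A.7),
$$
Q(r)/k=\mu(y)+O_{\mathbb P}\big(z\sqrt{y/k}\big). \tag{A.8}
$$
As $\kappa^{-1}$ is Lipschitz near zero, uniformly in $n$, we obtain
$$
\tilde\theta(r)-\theta=O_{\mathbb P}(z/\sqrt r). \tag{A.9}
$$

Finally, let $A_n=r_0z^2\ge1$. Equations (A.6) and (A.8) give $Q(r_0)=A_n+O_{\mathbb P}(\sqrt{A_n})$. So $\max\{1,Q(r_0)\}/A_n$ and its reciprocal are bounded in probability. Since $r_0\sqrt{A_n}\asymp kz$, the same holds for $\hat r/(kz)$.

An interval $[kz/C,Ckz]$ contains a bounded number of the values $2^jr_0$, and (A.9) applies to each. Hence $\hat\theta^{\rm sb}-\theta=O_{\mathbb P}(\sqrt{z/k})$, which is the assertion. ∎

### A.3 Proof of Theorem 4.3

Write $\delta=\delta_n$ and $a=\delta+k^{-1/2}$. We use the series of type db from Section B.3, with
$$
\log\gamma=L^{-1/4},\qquad p=a^{1/2},\qquad w_*\in[aL^{1/4},\gamma aL^{1/4}).
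$$
Define $q_h$, including $q_0$, by $\theta(q_h)=\theta_{n,h}$, and let $\mathbb P_{n,h}$ be the law with $q=q_h$. By (B.3),
$$
pq_h=\{1+o(1)\}\big(\delta+h/\sqrt{kL}\big)=O(a),\qquad h_n:=p(q_h-q_0)\sqrt{kL}\to h .
$$
In particular $q_h\to0$.

Lemma B.5(a) gives $\sum_{j\in\mathcal J}1/\mathbb En_j=O(k^{-1/4}L^{1/4})\to0$. By Chebyshev's inequality and Lemma B.5(b), uniformly in $j\in\mathcal J$,
$$
n_j=\{1+o_{\mathbb P}(1)\}\,kp|\Delta_j|,\qquad \nu_j=\{1+o_{\mathbb P}(1)\}\,k|\Delta_j|(1-e^{-\gamma^j}). \tag{A.10}
$$

We check that the bound in Lemma B.4 tends to zero. Its assumption holds, since $|\mathcal J|=O(L^{5/4})=o(\sqrt b)$. The first term vanishes for $h=0$. For fixed $h>0$ we have $\delta+h/\sqrt{kL}\ge caL^{-1/2}$, so its square is at most
$$
C\,kw_*\frac{(kL)^{-1}}{aL^{-1/2}}=O(L^{-1/4}).
$$
For the second term, $\sum_{j\in\mathcal J}\gamma^{-j}\le C/\{w_*(\gamma-1)\}\le C/a$. Hence $\sum_jn_jq_h^2/\nu_j=O_{\mathbb P}(pq_h^2/a)=o_{\mathbb P}(1)$. It therefore suffices to prove (a) and (b) in the Poisson experiment $(\mathcal E_{q_h})_{h\ge0}$ of that lemma.

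Let $\bar\nu_j=\nu_j+n_jq_0$, which is $\{1+o_{\mathbb P}(1)\}\nu_j$ because $\delta=o(w_*)$. Put $s_j=n_j/(\bar\nu_jp\sqrt{kL})$. Under $\mathcal E_{q_h}$, the count $K_j$ has conditional mean $\bar\nu_j(1+h_ns_j)$. By (A.10), $\max_js_j=O_{\mathbb P}(L^{-3/4})$ and
$$
\sum_{j\in\mathcal J}\bar\nu_js_j^2=\frac{1+o_{\mathbb P}(1)}L\sum_{j\in\mathcal J}\frac{|\Delta_j|}{1-e^{-\gamma^j}}\xrightarrow{\mathbb P}1 .
$$
Indeed, the last sum equals $(\gamma-1)|\mathcal J|+O(1)\sim\log(1/w_*)\sim L$.

Under $\mathcal E_{q_0}$, the variable $Z_n=\sum_js_j(K_j-\bar\nu_j)$ has conditional variance tending to one and higher conditional cumulants tending to zero. So $Z_n\xrightarrow{d}\mathcal N(0,1)$. Also $\sum_js_j^2K_j\to1$ in probability. The log-likelihood ratio is therefore
$$
\sum_j\big\{K_j\log(1+h_ns_j)-\bar\nu_jh_ns_j\big\}=hZ_n-h^2/2+o_{\mathbb P}(1).
$$
Thus the experiments converge to the Gaussian shift $(\mathcal N(h,1))_{h\ge0}$.

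Part (b) now follows from the Neyman–Pearson lemma and Le Cam's third lemma. For (a) we use the Hájek–Le Cam minimax theorem (Le Cam, 1986; van der Vaart, 1998, Chapters 8 and 9). For finite $I$, the lower limit of the maximal risk is at least the minimax risk in $(\mathcal N(h,1))_{h\in I}$. The supremum of these minimax risks over finite $I\subset\mathbb R$ is $\int\psi(|y|)\,d\Phi(y)$. They are invariant under translation of $I$, so sets $I\subset[0,\infty)$ suffice. ∎

### A.4 Proof of Theorem 4.4

Write $\delta=\delta_n$ and $z=(\delta+k^{-2/3})^{1/2}$. For a constant $A\ge4$, use the series of type sb from Section B.3 with
$$
\gamma=2,\qquad p=\delta,\qquad w_*\in[Az,2Az),\qquad q_0=\tfrac14,\qquad q_1=q_0+A^{-1}(kz^3)^{-1/2}.
$$
Let $\mathbb P_{n,i}$ be the law with $q=q_i$. By (B.3), for large $n$ we have $\theta(q_i)\in[1-\delta,1-\delta/3]$ and
$$
\theta(q_0)-\theta(q_1)\asymp A^{-1}\delta(kz^3)^{-1/2}\asymp A^{-1}\min\{\delta,\ \delta^{1/4}k^{-1/2}\}. \tag{A.11}
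$$
The constants below do not depend on $A$.

Since $p\le z^2$, the first term in Lemma B.4 is at most $CA^{-1/2}$. By Lemma B.5(c) we may work on the event that $\nu_j\ge ck8^j$ for all $j\in\mathcal J$. By Lemma B.5(a) and the bound $kz^22^j\ge1$,
$$
\mathbb En_j\le Ckz^22^j,\qquad \mathbb En_j^2\le C(kz^22^j)^2 .
$$
So the second term in Lemma B.4 is at most $Cz^2\sum_j4^{-j}+o(1)\le CA^{-2}+o(1)$.

Given $\mathcal G$, the Kullback–Leibler divergence between the two Poisson vectors is at most $(q_1-q_0)^2\sum_jn_j^2/\nu_j$. Its expectation on our event is at most $CA^{-2}z\sum_j2^{-j}\le CA^{-3}$.

By Pinsker's inequality, for $A$ large the two laws of $\mathcal R^{\rm sb}$ are eventually within total variation distance $1/3$. Any estimator then errs by at least half of (A.11) with probability at least $1/3$ under one of them. ∎

### A.5 Proof of Theorem 4.5

(a) With probability tending to one, the ranks up to $k/2$ include all levels up to $1/4$ and no level above $1$. We use peaks, $\pi$ and Lemma B.2 from Section B.2, with $\omega=1/b$.

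Let $\theta=1$. By part (b) of that lemma, the expected number of non-peaks in $\{1,\dots,n\}$ with level at most $1$ is $O(k/b)$. By part (d) with $j=0$ and $j=m$, the same bound holds for peaks with level at most $1$ and span in $[1,m]$. The blocks $I_1$ and $I_k$ contribute at most $2$ in expectation. Hence $B_n=O_{\mathbb P}(1)$.

Now let $k\delta\to\infty$ and $x=1/4$. Call $s$ a *runner-up* if $V_s\le x$ and exactly one site within distance $m$ has a smaller level. Outside an event of probability $O(b^{-2})$, all sites in $[-2m,2m]$ with level at most $x$ are within distance $m$ of one another. In that case, a non-peak at $0$ with level at most $x$ forces a runner-up in $[-m,m]$. Thus a given site is a runner-up with probability at least $c\delta/b-O(b^{-2})$.

Call a runner-up *isolated* if no site at a distance in $(m,b]$ has level at most $x$. By $m$-dependence and a union bound, this requirement retains at least the fraction $1-2x$ of the probability, up to $O(b^{-2})$. An isolated runner-up has span in $[1,m]$, and each block contains at most one.

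The number of isolated runners-up in $I_2\cup\dots\cup I_{k-1}$ is thus a sum of finitely dependent indicators, one for each block. Its mean is at least $ck\delta-O(1)$, and its variance is at most a constant times its mean. So $B_n\to\infty$ in probability.

(b) Use the series of type db with $\gamma=2$, $p=1/10$ and $q_0=0$. Compare $q=0$ with the value $q\asymp\delta_n$ for which $\theta(q)=1-\delta_n$. The two samples can be coupled to agree unless a child in $\{1,\dots,n\}$ is active. This has probability $O(k\delta_n)$. ∎

## Appendix B: Auxiliary results

### B.1 Approximate independence of blocks

**Lemma B.1.** *Assume $k\beta(b)\to0$.*

*(a) Take at most $k$ stretches of $(V_s\wedge1)$, separated by at least $b$ sites. Their joint law is within total variation distance $o(1)$ of the product of their laws.*

*(b) Let $\zeta_i$ be the same function of $(V_s\wedge1)$ on $I_{i-1}\cup I_i\cup I_{i+1}$ for every $i$. Then*
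$$
\frac1k\sum_{i=1}^k(\zeta_i-\mathbb E\zeta_i)=O_{\mathbb P}(k^{-1/2}\|\zeta_1\|_2).
$$

*Proof.* Splitting off one stretch at a time bounds the distance by $k\beta(b)$ (Eberlein, 1984). For (b), apply (a) and Chebyshev's inequality to each residue class of $i$ modulo $4$. ∎

### B.2 Auxiliary lemma for Proposition 5.1

Call $s$ a *peak* if it has the smallest level within distance $m$. Put
$$
\pi(x)=b\,\mathbb P(V_0\le x,\ 0\text{ is a peak}).
$$

**Lemma B.2.** *Let $n^5\beta(m+1)=O(1)$, and let $m$ be bounded or $\theta=1$. Let $\omega=\omega_n$ be nondecreasing and uniformly bounded on $(0,1]$, with $e(x)+\delta/b+1/n\le C\omega(x)$. Then, uniformly in $x\in[1/n,1]$:*

*(a) $\mathbb P(V_1,\dots,V_j>x)=e^{-\theta xj/b}+O(x\omega(x))$ for $0\le j\le b$;*

*(b) $m|\pi(x)-\theta x|=O(x\omega(x))$;*

*(c) $\mathbb E(N^*(x)-2)_+^2=O(\delta x+x\omega(x)+x^3)$;*

*(d) $b\,\mathbb P(V_0\le x,\ 0\text{ is a peak},\ S_0>j)=\kappa_{j/b}(\theta x)+O(x\omega(x))$ for $0\le j<b$.*

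*Proof.* Write $u=x/b$, $\beta'=\beta(m+1)$ and $l=\lambda_m(x)/b$. Call a site of level at most $x$ an exceedance. Two given sites more than $m$ apart are both exceedances with probability at most $u^2+\beta'$.

The assumptions give $m^2=O(b)$, $m\delta=O(\delta)$ and $b^3\beta'=O(n^{-2})$. We prove (a) and (b) for all $x\in(0,1]$ with an extra error $O(n^{-2})$. For $x\ge1/n$ this error is $O(x\omega(x))$.

(a) Let $\Pi_j$ be the probability in question. By stationarity,
$$
\Pi_j-\Pi_{j+1}=\mathbb P(V_0\le x<V_1,\dots,V_j).
$$
For $j\ge m$, drop the constraints on the sites in $(m,2m]$ and factorize. Since $|\Pi_{(j-2m)_+}-\Pi_j|\le2mu$, this gives
$$
|\Pi_{j+1}-(1-l)\Pi_j|\le Cm(u^2+\beta').
$$
For $j<m$ we have $l\le\Pi_j-\Pi_{j+1}\le u$, so the left side is at most $u-l+mu^2$. Summing the errors,
$$
|\Pi_j-(1-l)^j|\le m(u-l)+Cbm(u^2+\beta').
$$
Also $|(1-l)^j-e^{-\theta uj}|\le b(|l-\theta u|+u^2)$ and $u-l\le\delta u+|l-\theta u|$. Together these prove (a).

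(b) Call an exceedance a *run end* if none of the next $m$ sites is an exceedance. For $0\le j\le m$, consider the event that $0$ is a peak exceedance and $j$ is a run end. These events are disjoint. Let $\sigma$ be their total probability.

If $0$ is an exceedance and $[0,m]$ contains no run end, then $(m,2m]$ contains an exceedance. Hence $0\le\pi(x)/b-\sigma\le m(u^2+\beta')$.

By stationarity, $\sigma$ is also the probability that $0$ is a run end and $[-m,0]$ contains a peak exceedance, which is necessarily unique. If $0$ is a run end and there is no such peak, then $[-2m,-m)$ contains an exceedance. Hence $0\le l-\sigma\le m(u^2+\beta')$. So, without any assumption on $\lambda_m$,
$$
|\pi(x)-\lambda_m(x)|\le bm(u^2+\beta'). \tag{B.1}
$$
This implies (b).

(c) Split $N^*(x)=N'+N''$ into peaks and non-peaks, so that $(N^*-2)_+\le(N'-2)_++N''$. Peaks are more than $m$ apart, and therefore
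$$
\mathbb E(N'-2)_+^2\le\mathbb EN'(N'-1)(N'-2)\le(3b)^3(u^3+2\beta').
$$
The indicator of a non-peak exceedance at $s$ depends only on the sites in $[s-m,s+m]$. Hence
$$
\mathbb E(N'')^2\le(6m+1)\mathbb EN''+(\mathbb EN'')^2+9b^2\beta'.
$$
Now use $\mathbb EN''=3\{x-\pi(x)\}$ and (b).

(d) Let $D^\pm(y)$ be the distance from $0$ to the nearest site on the given side that is more than $2m$ away and has level at most $y$. If $0$ is a peak exceedance, then $D_0^\pm=D^\pm(V_0)$, except on an event of probability at most $2m(u^2+\beta')$. The stretches $s<-2m$, $|s|\le m$ and $s>2m$ are independent up to total variation distance $2\beta'$.

Let $y\le x$. By (a), the c.d.f. of $(D^\pm(y)/b)\wedge1$ differs uniformly from that of an exponential variable of rate $\theta y$, capped at $1$, by
$$
O\big(y\omega(y)+n^{-2}+my/b\big)=O(\omega(x)).
$$
Such distances add under convolution. The left side of (d) thus equals
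$$
\int_0^x\rho_{j/b}(\theta y)\,d\pi(y)+O(x\omega(x)).
$$
The integrand is monotone and bounded by one. Integration by parts and (b) allow us to replace $d\pi(y)$ by $\theta\,dy$. ∎

*Proof of Proposition 5.1.* Apply Lemma B.2 with $\omega(x)=k^{-1/2}(x+a)^\tau$ or $\omega(x)=k^{-1/2}(x+z)^{1/2}$. Both dominate a constant multiple of $\delta/b+1/n$, since $k=O(b^2)$.

In the first case $\delta+\omega\le Ca$, so (a) and (c) give Condition 3.2.

In the second case $k^{-1/2}\le z^{3/2}$, so $\delta+\omega(x)\le C(z^2+x^2)$. Also $m^2=O(bk^{-1/2})=o(\ell)$, so for large $n$ the event $S_0>\ell$ forces $0$ to be a peak. Now (c) and (d) give Condition 3.3. ∎

### B.3 Auxiliary lemmas for the lower bounds

We construct series in which $\theta$ is controlled by observations that are not block maxima. In the rank sample, these cannot be told apart from observations that are missing by accident. The device of hiding informative points among uninformative ones resembles the privacy blanket of Balle et al. (2019).

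Fix $\gamma\in(1,2]$, $p\in(0,1/10]$, $q,q_0\in[0,1/2]$ and a type, db or sb. Let $\Delta_j=(\gamma^j,\gamma^{j+1}]$ for $j\in\mathbb Z$. Let $w^*$ be the smallest power of $\gamma$ that is at least $2$.

Take independent variables $E_s$, uniform on $(0,b)$, and an independent i.i.d. Bernoulli sequence $(\chi_s)$. Call $t$ a *child* if $\chi_t=1$ and $\chi_{t+1}=\chi_{t+2}=0$. Choose the Bernoulli parameter so that this has probability $p$. Distinct children are at least three sites apart.

The *parent* of a child $t$ is $t-1$. If $E_{t-1}\in\Delta_{j-2}$, the *target* of the child is $\Delta_j$. Define $W_s$ as follows, with all further choices independent.

- A child is *active* with probability $q$ if its target lies in $(0,w^*]$, and with probability $q_0$ otherwise.
- For an active child, $W_t$ is uniform on its target. For an inactive child, $W_t$ is uniform on $(8b,9b)$.
- In type sb only, a child $t$ with target $\Delta_j$ has a *shield* $t+1$, and $W_{t+1}$ is uniform on $\Delta_{j-1}$.
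- All other sites are *ordinary*, and $W_s=E_s$ there.

Set $X_s=-W_s$. A child always has a larger $W$ than its parent and its shield, and a shield has a larger $W$ than the parent. Let $\iota=0$ for type db and $\iota=1$ for type sb. Then
$$
\mathbb P(W_0\le w)=\frac wb\Big\{1-(1+\iota)p+\frac{\iota p}\gamma+\frac{pq}{\gamma^2}\Big\},\qquad w\le w^*. \tag{B.2}
$$

**Lemma B.3.** *The series is stationary, has no ties, and satisfies Condition 3.4 with $m=4$ and an absolute constant $K$. Its extremal index $\theta(q)$ is given by*
$$
\frac1{\theta(q)}=1+\frac{p\,(\iota/\gamma+q/\gamma^2)}{1-(1+\iota)p}. \tag{B.3}
$$

In the next two lemmas $k=O(b^2)$, $w_*\in[k^{-1/2},1]$ is a power of $\gamma$, and $\mathcal J=\{j:\Delta_j\subset(w_*,w^*]\}$. Blocks and rank samples are disjoint for type db and sliding for type sb. We read $0/0$ as $0$.

**Lemma B.4.** *Let $|\mathcal J|=o(\sqrt b)$. There are a random element $\mathcal G$, whose law does not depend on $q$, and functions $\nu_j,n_j$ of $\mathcal G$ with the following property. Let $\mathcal E_q$ be the law of $(\mathcal G,(K_j)_{j\in\mathcal J})$, where, given $\mathcal G$, the $K_j$ are independent Poisson variables with means $\nu_j+n_jq$. Then a Markov kernel not depending on $q$ maps $\mathcal E_q$ to the law of the rank sample, up to a total variation error of at most*
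$$
C\Big\{kpw_*\frac{(q-q_0)^2}{q+q_0}\Big\}^{1/2}+\mathbb E\min\Big\{1,\sum_{j\in\mathcal J}\frac{n_jq^2}{\nu_j}\Big\}+o(1).
$$

**Lemma B.5.** *Let $p\to0$. The following hold uniformly in $j\in\mathcal J$.*

*(a) $\operatorname{Var}n_j\le\mathbb En_j=\{1+o(1)\}kp\gamma^{-2}|\Delta_j|$.*

*(b) For type db, if $kw_*(\gamma-1)\to\infty$, then $\nu_j=\{1+o_{\mathbb P}(1)\}k|\Delta_j|(1-e^{-\gamma^j})$.*

*(c) For type sb, if $\gamma=2$ and $kw_*^2\to\infty$, then with probability tending to one $\nu_j\ge ck8^j$ for all $j\in\mathcal J$, where $c$ is an absolute constant.*

*Proof of Lemma B.3.* The variable $W_s$ is a function of i.i.d. inputs with indices in $[s-2,s+2]$. So the series is stationary and $4$-dependent, and ties have probability zero. The factor in braces in (B.2) lies in $[0.8,1]$. Hence $V_s$ equals this factor times $W_s$ whenever $V_s\le1$.

Children and shields are never peaks. An ordinary site $0$ with $E_0\le w$ is a peak unless $E_s\le w$ for some $0<|s|\le6$. A site is ordinary with probability $1-(1+\iota)p$, independently of $(E_s)$. Therefore $\pi(x)=\theta(q)x+O(x^2/b)$ on $(0,1]$.

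By (B.1), the same holds for $\lambda_4(x)$. For an $m$-dependent series the extremal index is $\lim_{x\to0}\lambda_m(x)/x$ (O'Brien, 1987), so it equals $\theta(q)$. ∎

*Proof of Lemma B.4.* We use the bound of Barbour and Hall (1984): a sum of independent Bernoulli variables with parameters $p_i$ is within total variation distance $\sum p_i^2/\sum p_i$ of the Poisson law with the same mean.

*Step 1: hidden children.* Call a child in $\{1,\dots,n\}$ *hidden* if its target is $\Delta_j$ with $j\in\mathcal J$ and, in type db, it is not the first site of a block. Every block containing a hidden child also contains its parent or its shield. So hidden children do not affect the block minima of $W$. Let $n_j$ be the number of hidden children with target $\Delta_j$.

The expected number of other children in $\{1,\dots,n\}$ with target in $(0,w^*]$ is at most $kp(w_*+4/b)\le Ckpw_*$. Change their activation probability to $q_0$. The squared Hellinger distance between the two Bernoulli laws is at most $C(q-q_0)^2/(q+q_0)$, so this change costs the first error term. From now on, $q$ acts only through the hidden children.

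*Step 2: covered sites.* Call a site in $\{1,\dots,n\}$ *free* if it is ordinary and not a parent. A free site $s$ is *covered at $j$* if $W_s>\gamma^j$ and every block containing $s$ has minimum at most $\gamma^j$. If this holds for some $j\in\mathcal J$, call $s$ covered, and let $j(s)$ be the smallest such index.

Let $\mathcal G$ consist of $(\chi_s)$, all targets, the covered sites with their indices $j(s)$, and the values $W_s$ of those sites in $\{1,\dots,n\}$ that are neither covered nor hidden. Its law does not depend on $q$, and it determines all block minima.

Move the value of a covered site $s$ anywhere within $(\gamma^{j(s)},b)$. This changes no block minimum, and hence leaves $\mathcal G$ unchanged. The free values are independent and uniform to begin with. So, given $\mathcal G$, the covered values are independent and uniform on the intervals $(\gamma^{j(s)},b)$. They are also independent of the hidden children.

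*Step 3: forgetting the labels.* Among any three consecutive sites, one is ordinary. The probability that some block minimum exceeds $\sqrt b$ is therefore at most $n(1-b^{-1/2})^{\lfloor b/3\rfloor}=o(1)$. Outside this event, the rank sample is a function of $\mathcal G$ and of the unordered set of covered and hidden values in $(0,\sqrt b]$.

*Step 4: Poisson approximation.* Condition on $\mathcal G$. Among the sites with a given index $j(s)$, the number with value at most $\sqrt b$ is binomial with parameter at most $2b^{-1/2}$. At a total cost of $2|\mathcal J|b^{-1/2}=o(1)$, we may replace the covered values in $(0,\sqrt b]$ by a Poisson process. Its intensity is constant on each $\Delta_j$, $j\in\mathcal J$, with total mass
$$
\nu_j=|\Delta_j|\sum_{s:\,j(s)\le j}\frac1{b-\gamma^{j(s)}} .
$$

The number of covered and hidden values in $\Delta_j$ is now the sum of a Poisson$(\nu_j)$ variable and an independent binomial$(n_j,q)$ variable. These sums are independent over $j$. Viewing the Poisson variable as a limit of Bernoulli sums, we may replace each sum by $K_j$ at cost $n_jq^2/\nu_j$.

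Given the counts, the points in each $\Delta_j$ are independent and uniform. The points above $w^*$ are independent of them, and their law does not involve $q$. Generating all these points and computing the ranks defines the kernel. ∎

*Proof of Lemma B.5.* (a) A given site is a child with target $\Delta_j$ with probability $p\gamma^{-2}|\Delta_j|/b$. These events are disjoint at distances one and two, and independent at larger distances. In type db, a fraction $1/b$ of the sites is excluded. This gives (a).

For (b) and (c), let $Y_j=\#\{s:j(s)\le j\}$, so that $\nu_j=\{1+o(1)\}|\Delta_j|Y_j/b$. The contributions of $I_1,\dots,I_k$ to $Y_j$ lie in $[0,b]$ and are $3$-dependent. Thus
$$
\operatorname{Var}Y_j\le7b\,\mathbb EY_j. \tag{B.4}
$$

(b) For a site to be counted in $Y_j$, some $E_t$ in its block or at the site just before the block must be at most $\gamma^j$. Conversely, $s$ is counted if it is free, $E_s>\gamma^j$, and the smallest $E_t$ in its block is at most $\gamma^j$ and sits at an ordinary site. Given $(E_t)$, the requirements "free" and "ordinary" fail with probability $O(p)$. Hence
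$$
\mathbb EY_j=\{1+o(1)\}\,n(1-e^{-\gamma^j}).
$$
Now $\sum_jb/\mathbb EY_j\le C/\{kw_*(\gamma-1)\}\to0$. So (b) follows from (B.4), Chebyshev's inequality and a union bound.

(c) A free site $s\in[b,n-b]$ with $E_s>2^j$ is covered at $j$ if, on each side, some ordinary site within distance $b/2$ has $E_t\le2^j$. As in (b), this has probability at least $c4^j$, so $\mathbb EY_j\ge cn4^j$. Now $\sum_jb/\mathbb EY_j\le C/(kw_*^2)\to0$, and (c) follows in the same way. ∎

## References

Balle, B., J. Bell, A. Gascón and K. Nissim (2019). The privacy blanket of the shuffle model. In *Advances in Cryptology – CRYPTO 2019*. Springer.

Barbour, A. D. and P. Hall (1984). On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.* 95, 473–480.

Berghaus, B. and A. Bücher (2018). Weak convergence of a pseudo maximum likelihood estimator for the extremal index. *Ann. Statist.* 46, 2307–2335.

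Bücher, A. and T. Jennessen (2020). Method of moments estimators for the extremal index of a stationary time series. *Electron. J. Stat.* 14, 3103–3156. arXiv:1912.08584.

Bücher, A. and J. Segers (2018). Inference for heavy tailed stationary time series based on sliding blocks. *Electron. J. Stat.* 12, 1098–1125.

Cai, J.-J. (2019). A nonparametric estimator of the extremal index. arXiv:1911.06674.

Drees, H. (2011). Bias correction for estimators of the extremal index. arXiv:1107.0935.

Drees, H. and S. Neblung (2021). Asymptotics for sliding blocks estimators of rare events. *Bernoulli* 27, 1239–1269.

Eberlein, E. (1984). Weak convergence of partial sums of absolutely regular sequences. *Statist. Probab. Lett.* 2, 291–293.

Ferro, C. A. T. and J. Segers (2003). Inference for clusters of extreme values. *J. R. Stat. Soc. Ser. B* 65, 545–556.

Genest, C. and J. Segers (2010). On the covariance of the asymptotic empirical copula process. *J. Multivariate Anal.* 101, 1837–1845.

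Hsing, T. (1993). Extremal index estimation for a weakly dependent stationary sequence. *Ann. Statist.* 21, 2043–2071.

Leadbetter, M. R. (1983). Extremes and local dependence in stationary sequences. *Z. Wahrsch. Verw. Gebiete* 65, 291–306.

Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer.

Northrop, P. J. (2015). An efficient semiparametric maxima estimator of the extremal index. *Extremes* 18, 585–603.

O'Brien, G. L. (1987). Extreme values for stationary and Markov sequences. *Ann. Probab.* 15, 281–291.

Robert, C. Y. (2009). Inference for the limiting cluster size distribution of extreme values. *Ann. Statist.* 37, 271–310.

Robert, C. Y., J. Segers and C. A. T. Ferro (2009). A sliding blocks estimator for the extremal index. *Electron. J. Stat.* 3, 993–1020.

Shorack, G. R. and J. A. Wellner (1986). *Empirical Processes with Applications to Statistics*. Wiley.

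Tawn, J. A. (1988). Bivariate extreme value theory: models and estimation. *Biometrika* 75, 397–415.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Weissman, I. and S. Y. Novak (1998). On blocks and runs estimators of the extremal index. *J. Statist. Plann. Inference* 66, 281–288.
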